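# A short proof of the strong consistency of M-estimators of location for interval-valued random elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinova (2016) stated the strong consistency of M-estimators of location for random intervals under three alternative assumptions on the loss function. This note gives one short proof for all of them. It applies to every continuous loss that tends to its supremum at infinity, in particular to every continuous non-decreasing loss, provided that the population minimizer exists and is unique. The proof follows Wald's covering scheme, but it needs neither a separate boundedness argument nor a compactification.

The original assumption of a bounded loss is read with the usual convention that the loss is non-decreasing. A counterexample shows that continuity and boundedness alone are not enough.

*Keywords:* interval-valued data, M-estimator, strong consistency, location measure, loss function

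## 1. Introduction and motivation

Ranges, fluctuations and imprecise measurements are naturally recorded as intervals. Their location is commonly summarized by the Aumann mean, which a single outlier can displace arbitrarily. To obtain robust summaries, Sinova [1] carried the M-estimators of Huber [2] over to this setting. Her general asymptotic result, [1, Theorem 3.2], concerns subadditive, Huber-type and bounded losses. It asserts that the estimator converges almost surely to the population minimizer whenever the latter exists and is unique. The proof is sketched by adapting the study of the spatial-type median in [3], which rests on Huber's consistency theorem [4]. M-estimators of location for functional data are studied in [5].

Since the space of intervals is not compact, a proof of consistency has to exclude two kinds of behavior:

- the estimates might accumulate at a wrong interval;
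- the estimates might escape to infinity.

From Wald [6] onwards, the second possibility has usually been handled by an argument of its own, or by adding a point at infinity. The aim of this note is to exclude both with a single estimate. The following example shows why this is possible.

**Example 1.1.** Fix an observation $x$ and a candidate location $K$, write $t=d(x,K)$, and consider the *ring*

$$R_j(K)=\{L:\ 1/j\le d(K,L)\le j\},\qquad j=1,2,\dots$$

An interval $L$ outside this ring is either very close to $K$ or very far from it. By the triangle inequality,

$$d(x,L)\ \ge\ \min\{t-1/j,\ j-t\},$$

and the right-hand side increases to $t$ as $j\to\infty$. Thus, for a continuous non-decreasing loss, no interval outside a wide ring fits $x$ appreciably better than $K$ does. If $K$ is not the population minimizer, the estimator should therefore end up inside such a ring. This one conclusion makes it bounded and keeps it away from $K$.

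Section 2 collects the notation and the facts to be used. The results are stated in Section 3, and Section 4 compares the argument with earlier ones. Section 5 contains some final comments. The proofs are given in the Appendix.

## 2. Preliminary tools and supporting results

### 2.1. Metrics between interval-valued data

Write $\mathcal K_c(\mathbb R)$ for the set of nonempty compact real intervals. The map $K\mapsto(\operatorname{mid}K,\operatorname{spr}K)$, giving the center and the radius, identifies it with the closed half-plane $\mathbb R\times[0,\infty)$.

**Definition 2.1.** Let $y=\operatorname{mid}K-\operatorname{mid}L$, $z=\operatorname{spr}K-\operatorname{spr}L$ and $\theta>0$. The three metrics considered in [1] are

$$d_\theta(K,L)=\sqrt{y^2+\theta z^2},\qquad d_H(K,L)=|y|+|z|,\qquad \delta_1(K,L)=\max\{|y|,|z|\}.$$

The last expression equals $\frac12|\inf K-\inf L|+\frac12|\sup K-\sup L|$. Throughout, $d$ denotes any one of these metrics. Each comes from a norm on the plane, so closed bounded subsets of $\mathcal K_c(\mathbb R)$ are compact. In particular, *every ring $R_j(K)$ is compact*.

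### 2.2. Interval-valued random elements

**Definition 2.2.** A *compact random interval* is a Borel measurable map $X$ from a probability space $(\Omega,\mathcal A,P)$ into $\mathcal K_c(\mathbb R)$.

From now on, $X_1,X_2,\dots$ are independent copies of $X$. The proof of consistency uses only three textbook facts:

- the monotone convergence theorem;
- the strong law of large numbers: averages of independent, identically distributed, nonnegative variables converge almost surely to their expectation, finite or not;
- in a metric space, a family of compact sets with empty intersection has a finite subfamily with empty intersection.

## 3. M-estimators of location for compact random intervals

**Definition 3.1** ([1]). Given a continuous loss $\rho:[0,\infty)\to\mathbb R$, put

$$J_P(K)=E\big[\rho(d(X,K))\big],\qquad J_n(K)=\frac1n\sum_{i=1}^n\rho(d(X_i,K)).$$

A minimizer of $J_P$ over $\mathcal K_c(\mathbb R)$ is an *M-location measure*, and a minimizer of $J_n$ is a *sample M-estimate of location*.

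The three assumptions in [1] will be replaced by the single condition

$$\lim_{t\to\infty}\rho(t)=\sup_{t\ge0}\rho(t)\in(-\infty,+\infty].\tag{T}$$

**Remark 3.1.** Every non-decreasing loss satisfies (T), and so does every loss tending to $+\infty$. A continuous loss satisfying (T) is bounded below, so $J_P$ is well defined with values in $(-\infty,+\infty]$.

Sample M-estimates also exist under (T). Indeed, $J_n$ is continuous, is at most $\sup\rho$, and tends to $\sup\rho$ at infinity. Hence it is either constant or has a nonempty compact sublevel set.

### 3.1. Strong consistency

**Theorem 3.1.** *Let $d\in\{d_\theta,d_H,\delta_1\}$, let $X$ be a compact random interval, and let $\rho$ be a continuous loss satisfying* (T). *Suppose that $J_P$ has a unique minimizer $M$. Then, with probability one, every sequence $(K_n)$ such that $J_n(K_n)\le J_n(M)$ for all $n$ satisfies*

$$\lim_{n\to\infty}d(K_n,M)=0.$$

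*In particular, any choice of sample M-estimates is strongly consistent.*

**Corollary 3.2** ([1, Theorem 3.2]). *Let $d\in\{d_\theta,d_H,\delta_1\}$, and let the continuous loss $\rho$ fulfill one of the following assumptions:*

- *(a) it is non-decreasing, subadditive and unbounded;*
- *(b) it lies between two linear functions with a common nonzero slope, as Huber's loss does;*
- *(c) it is bounded and non-decreasing, as Hampel's loss is.*

*If the M-location measure of $X$ exists and is unique, then the sample M-estimator converges to it almost surely.*

**Remark 3.2.** In [1], monotonicity is mentioned as a usual assumption on the loss (Remark 3.1 there), but it is not repeated in the second and third items of the theorem. Under that convention, Corollary 3.2 is the complete statement, since a common slope equal to zero falls under (c). Case (b) is proved here even without monotonicity. The assumption in [1] that $\Omega$ is Polish is not needed, and subadditivity is never used.

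### 3.2. Bounded loss functions that are not monotone

In case (c), monotonicity can be weakened to (T), but it cannot simply be dropped.

**Proposition 3.3.** *For each $d\in\{d_\theta,d_H,\delta_1\}$, there are a compact random interval $X$ and a continuous loss $\rho:[0,\infty)\to[0,1]$, with $\rho(0)=0$, such that:*

- *the M-location measure $M$ exists and is unique;*
- *with probability one, for every $n\ge2$, sample M-estimates exist and all of them are at distance greater than $3$ from $M$.*

Non-convex losses have long been known to be capable of producing inconsistent estimators [7]. The construction used here adapts the familiar counterexample to uniform laws of large numbers, in which a set of small measure contains the whole sample.

## 4. Comparison with earlier proofs

Three earlier routes are relevant.

*Verification of Huber's conditions.* The sketch in [1] adapts [3] separately to each class of losses. In [3], five conditions are verified, and the conclusion is then imported from [4]. The present proof uses no general consistency theorem and does not distinguish between the classes.

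*A separate boundedness argument.* Wald [6] treats the exterior of a large ball in a lemma of its own. The strong laws for Fréchet means in [8, 9, 10] likewise use one argument to bound the minimizers and another to identify their limit points. The growth conditions used for boundedness in [8, 9] exclude bounded losses, and [10] concerns powers of the distance. For general continuous non-decreasing losses on manifolds, the population version of this step is proved in [11], with separate cases for bounded and unbounded losses. Here, boundedness is a by-product of excluding any one wrong candidate.

*Compactification.* The shortest earlier route known to me is Wald's argument on a compactified parameter space; see [12, 13] and [14, Section 5.2.1]. In the present problem, one would adjoin a point $\infty$, assign it the loss $\sup\rho$, and check continuity there. One would then prove that $\infty$ does not minimize the extended criterion, and run the covering argument on the enlarged space. With rings, the enlarged space, the extended criterion and the proof that $\infty$ is not a minimizer all disappear. The continuity check survives as one sentence in Step 1.

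The saving over this last route is the removal of one stage, and it is smaller than the saving over the first two. Lower envelopes, monotone convergence and the reduction to finitely many sets are Wald's ideas. The underlying fact that a center sent to infinity is of no use is familiar from the theory of $k$-means [15]. What is added here is to take the envelope over the complement of a ring, so that infinity is excluded together with an ordinary point. I am not aware of an earlier use of this device.

## 5. Concluding remarks

For a continuous loss satisfying (T), uniqueness of the M-location measure implies strong consistency. This covers the theorem in [1] under its usual convention on the loss, while Proposition 3.3 shows that its bounded case requires some such convention.

The proof uses the geometry of intervals only through the compactness of rings. It therefore holds without change in any metric space with at least two points whose closed bounded sets are compact. As in [1], the criterion $J_P$ is not centered, so uniqueness of the minimizer entails $J_P(M)<\infty$. Centered criteria, which allow weaker moment assumptions [4, 8], are not treated here.

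## Appendix A: Proofs

### Proof of Theorem 3.1

After adding a constant to $\rho$, we may assume that $\rho\ge0$. Since $M$ is the unique minimizer, $J_P(M)<J_P(K)$ for every $K\ne M$. In particular, $J_P(M)$ is finite.

*Step 1. Each wrong candidate confines the estimator to a ring.* Fix $K\ne M$ and define

$$g_j(x)=\inf_{L\notin R_j(K)}\rho(d(x,L)).$$

Each $g_j$ is an infimum of continuous functions, so it is upper semicontinuous and hence Borel. The rings increase with $j$ and do not contain $K$, so

$$0\le g_j(x)\le g_{j+1}(x)\le\rho(d(x,K)).$$

Let $c<\rho(d(x,K))$. By continuity, $\rho(d(x,L))>c$ whenever $d(K,L)$ is small enough. By (T), the same holds whenever $d(K,L)$ is large enough, because $c<\sup\rho$ and $d(x,L)\ge d(K,L)-d(x,K)$. Hence $g_j(x)\ge c$ for large $j$, which proves that $g_j(x)\uparrow\rho(d(x,K))$.

By monotone convergence, we can choose $j$ with $E[g_j(X)]>J_P(M)$. Write $R(K)=R_j(K)$. By the strong law of large numbers, almost surely, for all large $n$,

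$$\inf_{L\notin R(K)}J_n(L)\ \ge\ \frac1n\sum_{i=1}^n g_j(X_i)\ >\ J_n(M).\tag{1}$$

Whenever (1) holds, every $L$ with $J_n(L)\le J_n(M)$ belongs to $R(K)$.

*Step 2. Finitely many rings suffice.* Fix $\varepsilon>0$ and let $F=\{L:d(L,M)\ge\varepsilon\}$. The compact sets $F\cap R(K)$, for $K\neq M$, have empty intersection, because each $L\in F$ differs from $M$ and lies outside its own ring $R(L)$. Thus finitely many of them already have empty intersection.

Almost surely, for all large $n$, (1) holds for these finitely many $K$ simultaneously. Every $L$ with $J_n(L)\le J_n(M)$ then lies in all the corresponding rings, so $d(L,M)<\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

### Proof of Corollary 3.2

In cases (a) and (c), the loss is non-decreasing, so (T) holds. In case (b) with positive slope, $\rho(t)\to+\infty$, so (T) holds again. Theorem 3.1 applies in all these cases.

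A negative slope cannot occur. It would make $J_P$ either identically $-\infty$, or finite and unbounded below, and there would be no unique minimizer. ∎

### Proof of Proposition 3.3

Identify intervals with points of the half-plane, and let $\|\cdot\|$ be the norm inducing $d$. Note that $\|(1,0)\|=1$. Choose $M$ so that the ball $B=\{x\in\mathbb R^2:\|x-M\|\le\frac12\}$ lies in the half-plane, and let $X$ be uniform on $B$. For an interval $K$, write $r=\|M-K\|$ and $D_K=\|X-K\|$. Then $|D_K-r|\le\frac12$.

*Step 1. A density bound.* Suppose that $r\ge2$, and put $u=(M-K)/r$. For $x\in B$, the convex function $h(s)=\|x+su-K\|$ satisfies $h(0)\ge r-\frac12$ and $h(-r)=\|x-M\|\le\frac12$. Therefore

$$h(s)-h(0)\ge s\,\frac{r-1}{r}\ge\frac s2\qquad(s\ge0).$$

So the distance to $K$ increases at rate at least $\frac12$ along every chord of $B$ in direction $u$. Since $B$ is bounded and $\|\cdot\|$ is equivalent to the Euclidean norm, Fubini's theorem gives a constant $C$ such that $D_K$ has density at most $C$ for every $K$ with $r\geq2$.

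*Step 2. The loss.* Let $\Phi$ be the family of continuous piecewise linear functions $\varphi:\mathbb R\to[0,1]$ that vanish outside $[-1,1]$, have finitely many vertices, all with rational coordinates, and satisfy $\int\varphi\le1/(2C)$. This family is countable. Using narrow trapezoids, one sees that every finite subset of $[-\frac12,\frac12]$ has a neighborhood on which some member of $\Phi$ equals $1$.

List $\Phi$ as $\varphi_1,\varphi_2,\dots$, with every member occurring infinitely often, and set

$$\rho(t)=\min\{t,1\}-\sum_{j\ge1}\varphi_j(t-5j).$$

The $j$th term of the sum vanishes outside $I_j=[5j-1,5j+1]$, and these intervals are disjoint. Hence $\rho$ is continuous, takes values in $[0,1]$, vanishes at $0$ and is positive on $(0,4)$.

*Step 3. The population minimizer.* The interval $[r-\frac12,r+\frac12]$ meets at most one $I_j$. If it meets one, then $r\ge\frac72$ and $D_K\ge3$, so Step 1 gives

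$$J_P(K)\ge1-C\cdot\frac1{2C}=\frac12.$$

Otherwise, $\rho(D_K)=\min\{D_K,1\}$. Comparing areas gives $P(D_K\le t)\le4t^2$, and therefore

$$J_P(K)=\int_0^1P(D_K>t)\,dt\ \ge\ \int_0^{1/2}(1-4t^2)\,dt=\frac13.$$

Equality holds for $K=M$. Conversely, equality forces $D_K\le\frac12$ almost surely. Since the essential supremum of $D_K$ is $r+\frac12$, this gives $K=M$. Thus $M$ is the unique minimizer.

*Step 4. The sample minimizers.* Fix $n\ge2$ and let $L_j=M+(5j,0)$. By the triangle inequality, the numbers $b_{ij}=\|X_i-L_j\|-5j$ lie in $[-\frac12,\frac12]$ and are non-increasing in $j$. Denote their limits by $b_i$.

Choose $\varphi\in\Phi$ equal to $1$ near $b_1,\dots,b_n$. Then choose a large $j$ with $\varphi_j=\varphi$ and $\varphi(b_{ij})=1$ for all $i\le n$. It follows that $J_n(L_j)=0$. Hence sample M-estimates exist, and each such estimate $L$ satisfies $\rho(d(X_i,L))=0$ for all $i\le n$.

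Almost surely $X_1\ne X_2$, so one of $d(X_1,L)$ and $d(X_2,L)$ is positive, and consequently at least $4$. Therefore $d(L,M)\ge4-\frac12>3$. ∎
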